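# Optimal Smoothed Regret for Decision-Focused Learning of Affine Policies under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning seeks the best policy that a possibly wrong cost model can induce. We determine how quickly this policy can be learned when each round reveals only the cost of the implemented decision. The feasible set is a polytope, contexts lie in a bounded subset of $\mathbb R^p$, and the context density and mean cost are $\beta$-Hölder with $\beta\ge1$. The benchmark is a compact class of affine predict-then-optimize policies whose parameters are identifiable and in general position. As in smoothed analysis, we take an arbitrary such instance and add one random affine function of the context to its costs. We show that expected regret $\tilde O(T^{1/(2\beta+p)})$ is then attainable, with no realizability, margin, or coverage assumption. No learner that plays affine policies achieves a smaller exponent, even if it observes the entire cost vector. Bandit feedback therefore leaves the optimal exponent unchanged, and that exponent *improves* with the context dimension. Without the perturbation, the optimal exponent under quadratic growth is $1/(2\beta+1)$. The results are statistical: our algorithm enumerates a net of parameters.

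## 1 Introduction

A routing or pricing system repeatedly predicts costs, solves a linear optimization problem, and implements the solution. It usually observes only what that solution cost. Its prediction model is also usually too simple to contain the true mean cost, which is the main reason to use decision-focused learning (DFL).

Benslimane et al. (2026) study this setting. They train a policy with two signals: an unbiased one obtained by randomizing decisions, and a plug-in one obtained from a flexible nuisance model. Their experiments measure regret. Their theory bounds gradient norms, assuming a realizable nuisance model and uniformly informative feedback. This leaves a basic question open: how small can the regret against the best policy in the class be, and how much of it is due to partial feedback?

Existing theory suggests several answers. General policy-based bandit algorithms give $\sqrt T$. The offline rate of empirical cost minimization under quadratic growth sums to $T^{1/3}$. For $\beta$-smooth binary problems, the offline minimax rate sums to $T^{1/(2\beta+1)}$. We show that, for $p\ge2$, even this last rate is due to instances that a random perturbation destroys.

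The reason is geometric. Nuisance errors affect a policy through their integrals over its decision boundaries. An error can be aligned with one hyperplane, but it must largely cancel along most hyperplanes, and the cancellation grows with the dimension.

**Contributions.** All results concern Hölder instances with bounded contexts and compact classes of regular affine policies (Assumptions 1 and 2).

*First*, after a random affine perturbation of the costs, a hybrid algorithm has expected regret $O(T^{1/(2\beta+p)}\log^4T)$ under bandit feedback. For Lipschitz instances the exponent is $1/(p+2)$. To our knowledge the corresponding rate is new even offline, with two decisions and full feedback.

*Second*, this exponent is optimal among learners that play affine policies, even with full feedback.

*Third*, the perturbation is needed for the gain in dimension. Over unperturbed instances with quadratic growth, the optimal exponent is $1/(2\beta+1)$ under both bandit and full feedback.

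### 1.1 Literature review

**Decision-focused learning.** Elmachtoub and Grigas (2022) introduced the smart predict-then-optimize framework. Hu et al. (2022) prove margin-dependent offline rates. Hu et al. (2024) treat misspecified classes and logged partial feedback, under a coverage condition on the logging policy. Ziliaskopoulos et al. (2026) express the local curvature of population regret through integrals over decision boundaries. Using an unbiased signal early and a plug-in signal later is an idea we take from Benslimane et al. (2026).

**Contextual bandits.** Dudík et al. (2011) and Agarwal et al. (2014) obtain $\sqrt T$ regret against arbitrary finite policy classes. Our first phase is the policy elimination method of Dudík et al., restricted to the disagreement region. Our second phase estimates costs from one side of a deterministic boundary, as in regression discontinuity designs (Hahn et al., 2001).

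**Linear threshold rules.** Kim and Pollard (1990) established cube-root asymptotics for maximum score estimation. Horowitz (1992, 1993) showed that smoothing gives the minimax estimation rate $n^{-\beta/(2\beta+1)}$, and Crippa (2024) applies this approach to the regret of threshold policies. The exponent in our third contribution is the online counterpart of Horowitz's. Gao and Xu (2022) analyze a kernel plug-in estimator whose rate deteriorates in high dimension. Chen and Gao (2026) show that $n^{-\beta/(2\beta+1)}$ is minimax for integrals over a fixed hypersurface. None of these rates improves with $p$.

**Smoothed analysis.** We follow the model of Spielman and Teng (2004). Kannan et al. (2018) perturb the contexts of a well-specified linear bandit in every round, whereas we perturb misspecified costs once. Lemma C.1 adapts the isolation arguments of Mulmuley et al. (1987) and Beier and Vöcking (2006). Proposition 2.2 is a polyhedral version of the classical fact that the Radon transform gains $(p-1)/2$ derivatives in $L^2$ (Natterer, 1986).

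## 2 Decision-focused on-policy learning with bandit feedback

Let $\mathcal W\subset\mathbb R^d$ be the vertex set of a polytope, with $|\mathcal W|\ge2$. At time $t$ the learner sees $x_t\in\mathbb R^p$, chooses $w_t\in\mathcal W$, and observes $y_t=c_t^\top w_t$. The pairs $(x_t,c_t)$ are i.i.d. Every feedback structure of Benslimane et al. (2026) reveals $y_t$, so our upper bounds apply to all of them.

Write $\rho$ for the unknown context density and $f^\star(x)=\mathbb E[c\mid x]$. Norms $|\cdot|$ are Euclidean, $\mathbb B(z,r)$ is a closed ball, and $\mathbb B_r=\mathbb B(0,r)$. The space $C^\beta$ consists of functions with bounded derivatives up to order $\lceil\beta\rceil-1$, the highest being Hölder with exponent $\beta+1-\lceil\beta\rceil$. Thus $\beta=1$ means Lipschitz.

**Assumption 1 (Smooth instance).** The density $\rho$ vanishes outside $\mathbb B_1$. For known $\beta\ge1$ and $B\ge1$, the functions $\rho$ and $\rho f^\star$ have $C^\beta(\mathbb R^p)$ norm at most $B$, and $|c^\top w|\le B$ for all $w\in\mathcal W$.

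Let $L=\operatorname{span}(\mathcal W-\mathcal W)$, and let $\mathcal P$ be the space of $d\times(p+1)$ matrices $\theta=[b\ A]$ with columns in $L$. With $\tilde x=(1,x)$ and ties broken in a fixed order, define
$$\pi_\theta(x)=\arg\min_{w\in\mathcal W}w^\top\theta\tilde x,\qquad V(\theta)=\mathbb E[f^\star(x)^\top\pi_\theta(x)].$$

Call $e=w'-w$ a *visible edge* of $\theta$ if, at some $x$ with $\rho(x)>0$, the optimal vertices for $\theta\tilde x$ are exactly the two vertices $w,w'$. Call $\theta$ *regular* if both of the following hold.

1. **General position.** The vectors $\theta^\top(w_i-w_0)$, $1\le i\le k$, are linearly independent whenever $w_0,\dots,w_k\in\mathcal W$ are affinely independent and $k\le p+1$.
2. **Identifiability.** If $\Delta\in\mathcal P$ and $\Delta^\top e\in\mathbb R\,\theta^\top e$ for every visible edge $e$, then $\Delta\in\mathbb R\theta$.

The first condition holds for almost every $\theta$. The second says that the decision boundaries determine $\theta$ up to scale. Neither involves the true costs. Regular parameters form an open set (Lemma A.3). We fix the scale by working in an affine hyperplane $\mathcal H\subset\mathcal P$ that avoids the origin, and put $D=\dim\mathcal H$.

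**Assumption 2 (Regular class).** The set $\Theta\subset\mathcal H$ is compact. For a known $\eta>0$, its closed $\eta$-neighborhood $\Theta^+$ in $\mathcal H$ consists of regular parameters.

**Remark (Examples).** With two decisions, $\theta$ is regular exactly when its decision boundary is a hyperplane meeting $\{\rho>0\}$.

More generally, suppose the edge directions of the polytope cannot be split between two complementary proper subspaces of $L$, as for top-$k$ selection. Then $\theta$ is regular if $A$ has rank $\dim L$ and $\theta\tilde x=0$ at some point of $\{\rho>0\}$. Indeed, $\theta^\top$ is injective on $L$ and every edge is visible. Any $\Delta$ as above then defines an operator on $L$ having every edge direction as an eigenvector, and this operator must be scalar.

The regret on an instance is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Ty_t-T\min_{\theta\in\Theta}V(\theta).$$

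In the **perturbed model**, an arbitrary base instance $(x,c^0)$ satisfying Assumption 1 is fixed first. A matrix $M\in\mathbb R^{d\times(p+1)}$ is then drawn once from a fixed law with bounded density and bounded support, and
$$c_t=c_t^0+M\tilde x_t.$$
The support may be arbitrarily small. The learner knows only a bound on $|M|$, and enlarges $B$ accordingly.

We write $\ell=\log T$. Constants, including those hidden by $\lesssim$, may depend on $\mathcal W,p,\beta,B,\rho,\Theta,\eta$ and the law of $M$. They do not otherwise depend on the costs, nor on $T$ or the bandwidth $h$ below. For a family of functions $G=(G_w)_{w\in\mathcal W}$, put
$$I_G(\theta)=\int G_{\pi_\theta(x)}(x)\,dx.$$
Then $V=I_F$, where $F_w=\rho\,w^\top f^\star$.

### 2.1 Importance-weighted estimation

Let $S\subset\Theta^+$ be finite. Put $\mathcal W_S(x)=\{\pi_\theta(x):\theta\in S\}$ and $\mathcal X_S=\{x\in\mathbb B_1:|\mathcal W_S(x)|>1\}$. For a distribution $q$ on $S$, let $q(w\mid x)$ be the probability that $\pi_\theta(x)=w$ when $\theta\sim q$. Choose
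$$q_S\in\arg\max_q\int_{\mathcal X_S}\sum_{w\in\mathcal W_S(x)}\log q(w\mid x)\,dx.$$
When the learner plays a policy drawn from $q_S$, the variable
$$Y_t(\theta)=\frac{y_t\,\mathbf 1\{x_t\in\mathcal X_S,\ w_t=\pi_\theta(x_t)\}}{q_S(w_t\mid x_t)}\tag{1}$$
has mean $V(\theta)$, up to a constant common to all $\theta\in S$.

### 2.2 One-sided plug-in estimation

A deterministic policy reveals the cost of $w$ only where it selects $w$. We therefore use kernels that look into that region.

**Lemma 2.1 (Inward directions).** There are $h_0>0$, finitely many smooth compactly supported functions $\varphi_j$ summing to one on $\mathbb B_1$, and a finite family $\mathcal A$ of arrays $a=(a_{jw})$ of vectors in $\mathbb R^p$, all depending only on $\mathcal W$ and $\Theta^+$, with the following property. If $h\le h_0$ and $S\subset\Theta^+$ has diameter at most $h$, then some $a\in\mathcal A$ satisfies
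$$\pi_\theta(x)=w\ \Longrightarrow\ \pi_{\theta'}(x+hv)=w$$
whenever $\theta,\theta'\in S$, $v\in\mathbb B(a_{jw},1)$, and $x+hv\in\mathbb B_1\cap\operatorname{supp}\varphi_j$.

Let $m=\lceil\beta\rceil+p$. Choose a smooth kernel $K^a_{jw}$ supported in $\mathbb B(a_{jw},1)$ with $\int K^a_{jw}P=P(0)$ for every polynomial $P$ of degree less than $m$. A bump function times a suitable polynomial works. From $n$ rounds of any one policy in $S$, form the nuisance estimate
$$\hat F_w(x)=\frac1{nh^p}\sum_t y_t\mathbf 1\{w_t=w\}\sum_j\varphi_j(x_t)K^a_{jw}\Big(\frac{x_t-x}{h}\Big).\tag{2}$$
By Lemma 2.1, $\mathbb E\,I_{\hat F}(\theta)=I_{\mathsf K_aF}(\theta)$ for every $\theta\in S$, where
$$(\mathsf K_aF)_w(x)=\sum_j\int(\varphi_jF_w)(x+hv)K^a_{jw}(v)\,dv.$$
We shrink $h_0$ so that these functions are supported in $\mathbb B_2$.

The bias $\Phi_a=I_{F-\mathsf K_aF}$ does not depend on which policy in $S$ collected the data. Its squared gradient is $O(h^{2\beta})$ everywhere, and is smaller on average.

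**Proposition 2.2 (Average bias).** For any family $F$ supported in $\mathbb B_1$ with $C^\beta$ norm $O(1)$, any $a\in\mathcal A$, and any $h\le h_0$,
$$\int_{\Theta^+}|\nabla I_{F-\mathsf K_aF}(\theta)|^2\,d\theta\lesssim h^{2\beta+p-1}.$$

### 2.3 Hybrid algorithm

Let $\Theta_T$ be the union of a $1/T$-net of $\Theta$ and one of $\Theta^+$, with $O(T^D)$ points. Put $\varepsilon_k=2B\,2^{-k}$, and let $C_1$ be a sufficiently large constant.

**Algorithm 1.** *Input:* horizon $T$ and bandwidth $h\in[1/T,h_0]$.

*Phase 1.* Set $S_0=\Theta_T$. For $k=0,1,\dots$:

1. Put $r_k=\operatorname{diam}S_k$. Play policies drawn independently from $q_{S_k}$ for $n_k=\lceil C_1\ell(1+r_k/\varepsilon_k^2)\rceil$ rounds.
2. For each $\theta\in S_k$, estimate the mean of (1) by the median of means. Let $S_{k+1}$ contain the parameters whose estimate is within $\frac32\varepsilon_{k+1}$ of the smallest.
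3. If $r_k\le h$, set $S=S_{k+1}$ and start Phase 2.

*Phase 2.* Choose $a$ for $S$ by Lemma 2.1, and choose any $\hat\theta\in S$. For $i=0,1,\dots$:

1. Play $\pi_{\hat\theta}$ for $2^i\lceil\ell/h\rceil$ rounds.
2. Compute (2) from these rounds and set $\hat\theta\in\arg\min_{\theta\in S}I_{\hat F}(\theta)$.

Stop after $T$ rounds in total.

Phase 2 uses no randomization. Once the optimum has been located to within one bandwidth, the learner stops exploring.

### 2.4 Regret bounds

**Theorem 2.3 (Smoothed regret).** Under Assumptions 1 and 2, in the perturbed model, Algorithm 1 with $h=h_0T^{-1/(2\beta+p)}$ satisfies, for all large $T$ and uniformly over base costs,
$$\mathbb E_M\big[\max(\mathrm{Reg}_T,0)\big]\lesssim T^{1/(2\beta+p)}\log^4T.$$

In particular, a policy drawn uniformly from those played has expected excess cost $\tilde O(T^{-1+1/(2\beta+p)})$. The bandwidth is the usual one for $p$-dimensional regression, whose squared error is of order $h^{2\beta}$. Optimizing an affine policy against the fitted nuisance gains a further factor $h^{p-1}$.

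**Theorem 2.4 (Unperturbed regret).** Under Assumptions 1 and 2, suppose some $\theta^\circ\in\Theta^+$ and $\lambda>0$ satisfy
$$V(\theta)-V(\theta^\circ)\ge\lambda|\theta-\theta^\circ|^2\qquad\text{for all }\theta\in\Theta^+.\tag{3}$$
Then, for all large $T$, Algorithm 1 with $h=h_0T^{-1/(2\beta+1)}$ satisfies
$$\mathrm{Reg}_T\lesssim(1+\lambda^{-1})\,T^{1/(2\beta+1)}\log^2T.$$

**Scope of the analysis.** The improvement with $p$ concerns the exponent. We do not control how the constants grow with the dimensions or as the perturbation shrinks. The algorithm needs $\beta$ and $T$, and its net is exponentially large in $D$. Assumption 1 excludes unbounded contexts and densities with jumps. Assumption 2 excludes Cartesian products of polytopes, whose factors can be rescaled separately.

## 3 Lower bounds under full feedback

In this section, fix $\rho$ and $\Theta$ as in Assumptions 1 and 2, and suppose $\Theta$ has nonempty interior in $\mathcal H$. The learner observes $c_t$ after each round.

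Call a learner *proper* if it chooses $\theta_t\in\mathcal P$, possibly at random, before seeing $x_t$, and plays $\pi_{\theta_t}(x_t)$. Algorithm 1 is proper. So is the Gaussian linear policy of Benslimane et al. (2026), whose noise acts as a random intercept.

**Theorem 3.1 (Smoothed lower bound).** Fix the law of $M$ and a sufficiently large $B$. For all large $T$ and every proper learner, even one that knows $M$, some base instance satisfying Assumption 1 has
$$\mathbb E_M\,\mathrm{Reg}_T\gtrsim T^{1/(2\beta+p)}.$$

**Theorem 3.2 (Unperturbed lower bound).** Fix a sufficiently large $B$ and a sufficiently small $\lambda>0$. For all large $T$ and every learner, proper or not, some instance satisfying Assumption 1 and (3) has
$$\mathrm{Reg}_T\gtrsim T^{1/(2\beta+1)}.$$

## 4 Conclusion

For Hölder instances and regular affine policies on a polytope, proper learners have optimal smoothed regret $T^{1/(2\beta+p)}$ up to logarithms. This holds for bandit feedback, full feedback, and every structure between them. The exponent improves with dimension because nuisance errors cancel along generic decision boundaries. It remains open to treat $\beta<1$, to remove Assumption 2, and to find the smoothed rate of improper learners.

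## Appendix

**Organization.** Appendix A establishes the geometry of affine policies. Appendix B bounds the regret on a fixed instance. Appendix C averages that bound over the perturbation. Appendix D proves the lower bounds.

## A Regularity of the policy value

Let $\mathcal K\subset\mathcal P$ be a compact set of parameters in general position. Constants here may depend on $\mathcal K$. For a difference $e$ of distinct vertices, put
$$N_e(\theta,\delta)=\{x\in\mathbb B_4:|e^\top\theta\tilde x|\le\delta\}.$$

**Lemma A.1 (Slabs).** Let $\theta\in\mathcal K$.

(i) Each $N_e(\theta,\delta)$ lies in a slab of width $O(\delta)$. For any $\theta'\in\mathcal P$, the policies $\pi_\theta$ and $\pi_{\theta'}$ agree on $\mathbb B_4\setminus\bigcup_eN_e(\theta,C|\theta-\theta'|)$.

(ii) For distinct $w,w',w''$, the set $N_{w'-w}(\theta,\delta)\cap N_{w''-w}(\theta,\delta)$ has volume $O(\delta^2)$.

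*Proof.* It suffices to treat small $\delta$. If $N_e(\theta,\delta)$ is nonempty, then
$$1\lesssim|\theta^\top e|\le\delta+5|A^\top e|.$$
Hence $|A^\top e|\gtrsim1$, which gives the width. Outside the stated union, all comparisons between vertices have the same strict sign under $\theta$ and $\theta'$.

For (ii), three vertices are affinely independent, so $\theta^\top(w'-w)$ and $\theta^\top(w''-w)$ are linearly independent, uniformly on $\mathcal K$. Consider the points $s\tilde x$ with $1\le s\le2$ and $x$ in the intersection. They form a bounded subset of two transversal slabs of width $O(\delta)$ in $\mathbb R^{p+1}$, so their volume is $O(\delta^2)$. This volume is at least that of the intersection. ∎

Part (i) implies that, for $G$ supported in $\mathbb B_3$,
$$|I_G(\theta)-I_G(\theta')|\lesssim\|G\|_\infty|\theta-\theta'|\qquad(\theta\in\mathcal K,\ \theta'\in\mathcal P).\tag{4}$$

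**Lemma A.2 (Smoothness).** If $G$ is Lipschitz and supported in $\mathbb B_3$, then $I_G$ is differentiable near $\mathcal K$, and its gradient is $O(\operatorname{Lip}G)$-Lipschitz there.

*Proof.* Enlarge $\mathcal K$ slightly. A continuous function whose second differences are $O(|\Delta|^2)$ is semiconvex and semiconcave, and therefore has a Lipschitz gradient (Cannarsa and Sinestrari, 2004). So we bound the second difference over $\theta,\theta\pm\Delta$, with $\delta=|\Delta|$ small.

Fix $w$. Almost everywhere,
$$\mathbf 1\{\pi_\theta(x)=w\}=\prod_{e=w'-w\ne0}\mathbf 1\{e^\top\theta\tilde x>0\}.$$
Outside $N_e=N_e(\theta,C\delta)$, the factor indexed by $e$ is the same at all three parameters. Cut $N_e$ into segments parallel to $A^\top e$, keeping those that meet $\mathbb B_3$. Each has length $O(\delta)$. By Lemma A.1(ii), the segments that meet the slab of another factor occupy volume $O(\delta^2)$.

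On any remaining segment, with arclength $t$, the other factors are constant. The factor indexed by $e$ is $\mathbf 1\{t>\tau(\theta)\}$, where $\tau$ has bounded first and second derivatives. The second difference of $\theta\mapsto\int_{t>\tau(\theta)}G_w\,dt$ is thus $O(\delta^2\operatorname{Lip}G)$. Integrate over segments and sum over $e$ and $w$, using $\|G\|_\infty\lesssim\operatorname{Lip}G$. ∎

Since $V$ is invariant under positive scaling, its full gradient and its gradient along $\mathcal H$ have comparable norms on $\Theta^+$. If a ball $U\subset\Theta^+$ of fixed radius is centered at $\theta$, one gradient step therefore gives
$$V(\theta)-\min_UV\gtrsim|\nabla V(\theta)|^2.\tag{5}$$

Define the excess cost of $\theta'$ when the mean cost is exactly $\theta\tilde x$ by
$$\mathcal R(\theta,\theta')=\mathbb E\big[(\pi_{\theta'}(x)-\pi_\theta(x))^\top\theta\tilde x\big].$$

**Lemma A.3 (Identifiability).** Regular parameters form an open set. For $\theta$ in a compact set of regular parameters and any $\theta'\in\mathcal P\setminus\{0\}$,
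$$\mathcal R(\theta,\theta')\gtrsim\left|\frac{\theta}{|\theta|}-\frac{\theta'}{|\theta'|}\right|^2.$$
In particular, $\mathcal R(\theta,\theta')\gtrsim|\theta-\theta'|^2$ on $\Theta^+\times\Theta^+$.

*Proof.* By scaling and compactness, it suffices to treat unit $\theta,\theta'$ with $\theta$ near a fixed regular $\theta_0$.

For each visible edge $e=w'-w$ of $\theta_0$, choose a ball $O_e$ centered at a point witnessing visibility. Take it small enough that $\rho\gtrsim1$ on it and every other vertex is suboptimal by a fixed margin. These properties persist for $\theta$ near $\theta_0$, and the hyperplane $e^\top\theta\tilde x=0$ still meets the concentric ball of half the radius. So these edges remain visible.

Consider the linear map sending $\Delta$ to the components of $\Delta^\top e$ orthogonal to $\theta^\top e$, over these edges. It is injective on $\theta^\perp$ at $\theta=\theta_0$, and hence uniformly injective nearby. General position is also open, so openness follows. We also obtain
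$$\sum_e\tau_e\gtrsim|\theta-\theta'|,\qquad\tau_e=\operatorname{dist}(\theta'^\top e,\ \mathbb R_+\theta^\top e).$$
Indeed, injectivity bounds the sum below by a multiple of $\min|\theta\pm\theta'|$, and near $\theta'=-\theta$ the sum is bounded away from zero.

The affine functions $e^\top\theta\tilde x$ and $e^\top\theta'\tilde x$ have strictly opposite signs on a subset of $O_e$ of volume $\gtrsim\tau_e$. To see this for $\tau_e>0$, normalize their coefficient vectors, which are then at distance $\tau\gtrsim\tau_e$. For small $\tau$, the zero sets are graphs over a fixed disc of affine functions differing by order $\tau$. For larger $\tau$, use compactness.

On this subset, $\pi_{\theta'}$ loses at least a constant times $|e^\top\theta\tilde x|$. By Lemma A.1(i), this quantity is $\gtrsim\tau_e$ on at least half of the subset. The integrand of $\mathcal R$ is nonnegative, so $\mathcal R\gtrsim\max_e\tau_e^2$. ∎

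## B Regret analysis on a fixed instance

*Proof of Lemma 2.1.* Fix $\theta_0=[b_0\ A_0]\in\Theta^+$ and $z_0\in\mathbb B_1$. Let $\mathcal W_0$ be the set of optimal vertices for $\theta_0\tilde z_0$, and put $L_0=\operatorname{span}(\mathcal W_0-\mathcal W_0)$.

The map $\theta_0^\top$ sends $L_0$ into the $p$-dimensional space $\tilde z_0^\perp$. General position forces $\dim L_0\le p$ and makes this map injective. The map $A_0^\top$ is also injective on $L_0$, since $A_0^\top e=0$ and $e^\top\theta_0\tilde z_0=0$ imply $\theta_0^\top e=0$. Thus every linear functional on $L_0$ has the form $e\mapsto e^\top A_0v$.

Put $C_0=2\operatorname{diam}\mathcal W$. Each $w\in\mathcal W_0$ is a vertex of $\operatorname{conv}\mathcal W_0$, so we can choose $a_w$ with
$$(w'-w)^\top A_0v\ge2C_0\qquad\text{for }w'\in\mathcal W_0\setminus\{w\},\ v\in\mathbb B(a_w,1).$$
Set $a_w=0$ for $w\notin\mathcal W_0$.

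Near $(\theta_0,z_0)$, only vertices of $\mathcal W_0$ can be optimal. Let $(\theta,z)$ be near this point, with $z=x+hv\in\mathbb B_1$, $v\in\mathbb B(a_w,1)$, and $h$ small. If $\pi_\theta(x)=w$ and $|\theta'-\theta|\le h$, then $w\in\mathcal W_0$, and every other $w'\in\mathcal W_0$ satisfies
$$(w'-w)^\top\theta'\tilde z\ge(w'-w)^\top\theta\tilde x+h(w'-w)^\top Av-C_0h>0.$$
Hence $\pi_{\theta'}(z)=w$.

Cover $\Theta^+\times\mathbb B_1$ by finitely many such neighborhoods. Take $h_0$ and the supports of the $\varphi_j$ small relative to a Lebesgue number of the cover. Each $S\times(\mathbb B_1\cap\operatorname{supp}\varphi_j)$ then lies in one neighborhood, which supplies the vectors $a_{jw}$. Only finitely many arrays arise. ∎

Let $\theta^\star$ minimize $V$ over $\Theta_T$, and define
$$\operatorname{gap}(\theta)=V(\theta)-V(\theta^\star),\qquad\Theta_T(\varepsilon)=\{\theta\in\Theta_T:\operatorname{gap}(\theta)\le\varepsilon\}.$$
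Two quantities control the regret. The first measures how flat the optimum is:
$$\Lambda=\sup_{\varepsilon\ge1/T}\frac{(\operatorname{diam}\Theta_T(\varepsilon))^2}{\varepsilon}.$$
The second, $\Gamma$, is the largest gap that the bias can hide. Set $\Gamma=0$ if $\operatorname{dist}(\theta^\star,\Theta)>h$. Otherwise let $\Gamma$ be the maximum gap among $\theta\in\Theta_T$ satisfying
$$|\theta-\theta^\star|\le h,\qquad\operatorname{gap}(\theta)\le2\max_{a\in\mathcal A}|\Phi_a(\theta)-\Phi_a(\theta^\star)|.\tag{6}$$

**Proposition B.1 (Regret decomposition).** Under Assumptions 1 and 2,
$$\mathrm{Reg}_T\lesssim\ell^2(1+\Lambda)/h+T\,\Gamma.$$

*Proof.* By (4), $V(\theta^\star)\le\min_{\Theta^+}V+O(1/T)$. Each round therefore contributes at most its gap plus $O(1/T)$. The concentration events below fail with total probability $O(1/T)$, which contributes $O(1)$.

*Phase 1.* Optimality of $q_S$ in the direction of the point mass at $\theta$ gives
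$$\int_{\mathcal X_S}\frac{dx}{q_S(\pi_\theta(x)\mid x)}\le\int_{\mathcal X_S}|\mathcal W_S(x)|\,dx\lesssim\operatorname{diam}S,$$
where the last step is Lemma A.1(i). So (1) has second moment $O(r_k)$ in stage $k$.

With $n\gtrsim\log(1/\delta)$ samples of variance $\sigma^2$, the median of means has error $O(\sigma\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$ (Lugosi and Mendelson, 2019). For large $C_1$, a union bound makes every estimate in every stage $k$ accurate to $\varepsilon_{k+1}/4$. Induction then gives
$$\Theta_T(\varepsilon_k)\subseteq S_k\subseteq\Theta_T(2\varepsilon_k).\tag{7}$$

If stage $k\ge1$ starts, then $T\ge n_{k-1}\ge C_1\ell h/\varepsilon_{k-1}^2$. Hence $\varepsilon_k\ge1/T$, and there are $O(\ell)$ stages. Stage $k$ costs at most
$$2\varepsilon_kn_k\lesssim\ell(\varepsilon_k+r_k/\varepsilon_k).$$
If $r_k>h$, then (7) gives $r_k/\varepsilon_k\le r_k^2/(h\varepsilon_k)\le2\Lambda/h$. In a stage with $r_k\le h$, this ratio is at most twice its previous value, or is $O(1)$ if $k=0$. Phase 1 thus costs $O(\ell+\ell^2\Lambda/h)$.

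*Phase 2, when $\operatorname{dist}(\theta^\star,\Theta)>h$.* Let $k$ be the last stage of Phase 1. The set $S_k$ contains $\theta^\star$ and has diameter at most $h$, so it misses $\Theta$. By (7), every point of $\Theta_T\cap\Theta$ has gap greater than $\varepsilon_k$, while every point of $S=S_{k+1}$ has gap at most $\varepsilon_k$. Phase 2 therefore adds at most $O(1)$ to the regret against $\Theta$.

*Phase 2, otherwise.* The first epoch costs $O(\ell/h)$. Consider a completed epoch of length $n\ge\ell/h$. Fix $\theta\in S$ and put $r=|\theta-\theta^\star|$.

Given the past, $I_{\hat F}(\theta)-I_{\hat F}(\theta^\star)$ is an average of i.i.d. variables $X_t$ with
$$|X_t|\lesssim h^{-p}\operatorname{vol}\big(\{\pi_\theta\ne\pi_{\theta^\star}\}\cap\mathbb B(x_t,Ch)\big).$$
Lemma A.1(i) and $\rho\le B$ give $|X_t|\lesssim r/h$ and $\mathbb E|X_t|\lesssim r$. Hence $\mathbb EX_t^2\lesssim r^2/h$. By Bernstein's inequality and a union bound, the deviation is $O(r\sqrt{\ell/(nh)})$ for all $\theta$ and all epochs. The minimizer $\hat\theta$ therefore satisfies
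$$\operatorname{gap}(\hat\theta)\le|\Phi_a(\hat\theta)-\Phi_a(\theta^\star)|+C|\hat\theta-\theta^\star|\sqrt{\ell/(nh)}.$$

If the first term is at least half the gap, then the gap is at most $\Gamma$. Otherwise we use $|\hat\theta-\theta^\star|^2\le\Lambda\operatorname{gap}(\hat\theta)$, which holds whenever the gap is at least $1/T$. In all cases,
$$\operatorname{gap}(\hat\theta)\lesssim\Gamma+\frac1T+\frac{\Lambda\ell}{nh}.$$
This policy is played for at most $2n$ rounds. Summing over the $O(\ell)$ epochs proves the claim. ∎

*Proof of Theorem 2.4.* Conditions (3) and (4) give $\Lambda\lesssim1/\lambda$. Taylor's theorem gives $\|F-\mathsf K_aF\|_\infty\lesssim h^\beta$, so $\Phi_a$ is $O(h^\beta)$-Lipschitz by (4). Then (6) implies $\Gamma\lesssim1/T+\Lambda h^{2\beta}$. Apply Proposition B.1. ∎

## C Regret analysis under perturbation

*Proof of Proposition 2.2.* Put $G=F-\mathsf K_aF$. In this proof, hats denote Fourier transforms, and
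$$\|G\|_-^2=\sum_w\int|\hat G_w(\xi)|^2|\xi|^{1-p}\,d\xi.$$

*Step 1: a bound in the negative Sobolev norm.* Let $f=\varphi_jF_w$. Its finite differences of order $\lceil\beta\rceil$ and step $|t|\le1$ have $L^2$ norm $O(|t|^\beta)$. Taking steps of length $1/s$ along the coordinate axes and applying Plancherel's identity gives
$$\int_{s\le|\xi|\le2s}|\hat f|^2\lesssim s^{-2\beta}$$
for $s\ge1$. The same bound is trivial for $s<1$. The moment conditions on the kernel give
$$\Big|1-\int K^a_{jw}(v)e^{ihv\cdot\xi}\,dv\Big|\lesssim\min(1,|h\xi|)^m.$$
Since $2m>2\beta+p-1$, we obtain
$$\|G\|_-^2\lesssim\sum_{s\in2^{\mathbb Z}}\min(1,hs)^{2m}s^{1-p-2\beta}\lesssim h^{2\beta+p-1}.\tag{8}$$

*Step 2: averaging over affine maps.* Let $\mathcal K=\{s\theta:1\le s\le2,\ \theta\in\Theta^+\}$, and let $\mathcal K'$ be a compact neighborhood of $\mathcal K$ in general position. Let $g(x)=Zx+t$, with $Z$ and $t$ ranging over small fixed balls around the identity and zero. Each $G\circ g$ is then supported in $\mathbb B_3$.

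Fix $\theta\in\mathcal K'$ and $\Delta\in\mathcal P$, with $\delta=|\Delta|$ small. Then
$$I_{G\circ g}(\theta+\Delta)-I_{G\circ g}(\theta)=\sum_w\int G_w(Zx+t)\mu_w(x)\,dx,$$
where $\mu_w=(\mathbf 1\{\pi_{\theta+\Delta}=w\}-\mathbf 1\{\pi_\theta=w\})\mathbf 1_{\mathbb B_3}$.

By Lemma A.1(i), $\mu_w$ is a sum of $O(1)$ functions $\mu$, each bounded by one and supported in $\mathbb B_3$ and in a slab of width $O(\delta)$. Take the first coordinate normal to the slab. Plancherel's identity in the other coordinates gives $\int|\hat\mu(\zeta_1,\zeta')|^2d\zeta'\lesssim\delta^2$ for every $\zeta_1$. Hence
$$\int_{|\zeta|\le s}|\hat\mu_w(\zeta)|^2\,d\zeta\lesssim s\delta^2\qquad(s>0).$$

For uniformly distributed $Z$, the vector $Z^\top\xi$ has density $O(|\xi|^{-p})$ supported in $\mathbb B_{2|\xi|}$. Extend the integral in $t$ to $\mathbb R^p$ and apply Plancherel's identity again:
$$\iint\Big|\int G_w(Zx+t)\mu_w(x)\,dx\Big|^2dt\,dZ\lesssim\iint|\hat G_w(\xi)|^2|\hat\mu_w(Z^\top\xi)|^2\,dZ\,d\xi\lesssim\delta^2\|G\|_-^2.$$
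Divide by $\delta^2$ and let $\Delta\to0$ along each coordinate axis. Lemma A.2 and Fatou's lemma give
$$\int|\nabla I_{G\circ g}(\theta)|^2\,dg\lesssim\|G\|_-^2\qquad(\theta\in\mathcal K').\tag{9}$$

*Step 3: invariance of the policy class.* Let $\tilde g$ be the matrix with $\tilde g\tilde x=(1,g(x))$. Changing variables gives
$$I_G(\theta\tilde g^{-1})=|\det Z|\,I_{G\circ g}(\theta).$$
The linear map $\theta\mapsto\theta\tilde g^{-1}$ is close to the identity, and its image of $\mathcal K'$ contains $\mathcal K$. Thus, for each $g$,
$$\int_{\mathcal K}|\nabla I_G|^2\lesssim\int_{\mathcal K'}|\nabla I_{G\circ g}|^2.$$
Average over $g$ and apply (9) and (8). Finally, $\nabla I_G(s\theta)=s^{-1}\nabla I_G(\theta)$, so the integrals over $\mathcal K$ and $\Theta^+$ are comparable. ∎

We next simplify the perturbation. Choose orthonormal coordinates for $M$ whose first $D$ axes are parallel to $\mathcal H$. The law of $M$ is dominated by a constant times the uniform law on a cube. Since $\Lambda,\Gamma\ge0$, it suffices to bound their expectations under that uniform law.

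Condition on the remaining coordinates and absorb them into the base costs. Now $M$ is uniform on a cube in $\mathbb R^D$, and
$$V(\theta)=V_0(\theta)+\langle M,u(\theta)\rangle,$$
where $u(\theta)$ consists of the first $D$ coordinates of $\mathbb E[\pi_\theta(x)\tilde x^\top]$. By Lemma A.2, $V_0$ and $u$ have Lipschitz derivatives. By Lemma A.3,
$$\langle\theta-\theta',u(\theta')-u(\theta)\rangle=\mathcal R(\theta,\theta')+\mathcal R(\theta',\theta)\gtrsim|\theta-\theta'|^2.$$
So, for some $c_1>0$,
$$\|u(\theta)-u(\theta')\|_\infty\ge2c_1|\theta-\theta'|\qquad(\theta,\theta'\in\Theta^+).\tag{10}$$

**Lemma C.1 (Isolation).**

(i) $\mathbb E\Lambda\lesssim\ell^2$.

(ii) Let $\varepsilon\ge1/T$, and let $Q\subset\Theta^+$ be a cube of side $r\ge\sqrt\varepsilon$. Let $\mathcal E(Q,\varepsilon)$ be the event that some $\theta\in Q\cap\Theta_T(\varepsilon)$ lies within $\eta/2$ of $\Theta$ and, if $r\ge2\sqrt\varepsilon$, lies at distance at least $r$ from another point of $\Theta_T(\varepsilon)$. Then
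$$\mathbb P(\mathcal E(Q,\varepsilon))\lesssim r^{D-2}\varepsilon.$$

*Proof.* For a coordinate $i$ and a level $\gamma$, let $\mathcal J(i,\gamma)$ be the event that $\Theta_T(\varepsilon)$ meets both $\{u_i\le\gamma\}$ and $\{u_i\ge\gamma+c_1r\}$. Fix the other coordinates of $M$. With minima taken over $\Theta_T$, the difference
$$\min_{u_i\ge\gamma+c_1r}V-\min_{u_i\le\gamma}V$$
increases in $M_i$ at rate at least $c_1r$. On $\mathcal J(i,\gamma)$ it lies in $[-\varepsilon,\varepsilon]$. This confines $M_i$ to an interval of length $O(\varepsilon/r)$.

(i) If $\operatorname{diam}\Theta_T(\varepsilon)\ge r$, then (10) implies $\mathcal J(i,\gamma)$ for some $i$ and one of $O(1/r)$ levels $\gamma\in c_1r\mathbb Z$. This has probability $O(\varepsilon/r^2)$. Integrating over the bounded range of $r$ gives $\mathbb E(\operatorname{diam}\Theta_T(\varepsilon))^2\lesssim\varepsilon\ell$. Sum over the $O(\ell)$ dyadic values of $\varepsilon$ between $1/T$ and the constant bound on the gaps.

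(ii) On $\mathcal E(Q,\varepsilon)$, the point $\theta$ is $O(\varepsilon)$-optimal over $\Theta^+$. So (5) gives $|\nabla V(\theta)|\lesssim\sqrt\varepsilon\le r$. At the center $\theta_Q$ of $Q$, with derivatives taken along $\mathcal H$, it follows that
$$|\nabla V_0(\theta_Q)+\nabla u(\theta_Q)^\top M|\lesssim r.$$
By (10), the Jacobian $\nabla u(\theta_Q)$ has a bounded inverse. Hence $M$ lies in a fixed ball of radius $O(r)$. This settles the case $r<2\sqrt\varepsilon$.

Otherwise $\mathcal J(i,\gamma)$ also holds for some $i$ and some $\gamma\in c_1r\mathbb Z$ within $O(r)$ of $u_i(\theta_Q)$. There are $O(1)$ such pairs. Each confines $M$ to a set of volume $O(r^{D-1}\cdot\varepsilon/r)$. ∎

The next lemma converts the average bound on the bias into a regret bound. The difficulty is that an optimizer may seek out parameters where the bias is unusually large.

**Lemma C.2 (Cost of the bias).** For small $h$,
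$$\mathbb E\Gamma\lesssim1/T+\ell^4h^{2\beta+p-1}.$$

*Proof.* Write $F=F^{(0)}+\sum_{i=1}^DM_iF^{(i)}$, where each $F^{(i)}$ has $C^\beta$ norm $O(1)$. Put
$$\Upsilon=\sum_{a\in\mathcal A}\sum_{i=0}^D\big|\nabla I_{F^{(i)}-\mathsf K_aF^{(i)}}\big|,\qquad\omega=h^{2\beta+p-1}.$$
The function $\Upsilon$ does not depend on $M$, and $|\nabla\Phi_a|\lesssim\Upsilon$. It is $O(1)$-Lipschitz by Lemma A.2. Proposition 2.2 gives $\int_{\Theta^+}\Upsilon^2\lesssim\omega$.

Suppose $\varepsilon/2<\Gamma\le\varepsilon$, where $\varepsilon\ge1/T$ is dyadic. Let $\theta$ and $a$ attain $\Gamma$, and put $s=|\theta-\theta^\star|\le h$. By (4), $\varepsilon\lesssim h$. All balls and cubes below therefore have size $O(\sqrt h)$, and lie in $\Theta^+$ when $h$ is small.

Apply the Poincaré inequality to successive dyadic balls around $\theta$ and $\theta^\star$, and telescope their averages, as in Hajłasz and Koskela (2000). This gives
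$$\frac\varepsilon4\le|\Phi_a(\theta)-\Phi_a(\theta^\star)|\lesssim\sum_{\vartheta\in\{\theta,\theta^\star\}}\ \sum_{r\le s\ \mathrm{dyadic}}r\operatorname*{avg}_{\mathbb B(\vartheta,4r)}\Upsilon.\tag{11}$$

Let $r_0\in[\sqrt\varepsilon,2\sqrt\varepsilon)$ be dyadic. We claim that some $\vartheta\in\{\theta,\theta^\star\}$ and some dyadic $r$, with $r=r_0$ or $r_0<r\le s$, satisfy
$$\operatorname*{avg}_{\mathbb B(\vartheta,4r)}\Upsilon\gtrsim\frac{\varepsilon}{r\ell}.\tag{12}$$
If the terms with $r\ge r_0$ contribute at least half of the sum in (11), this follows because there are $O(\ell)$ of them. Otherwise, summing the geometric series over $r<r_0$ shows that $\Upsilon\gtrsim\varepsilon/r_0\asymp r_0$ somewhere in one of the balls $\mathbb B(\vartheta,2r_0)$. Since $\Upsilon$ is Lipschitz, this bound holds on a ball of radius comparable to $r_0$. That gives (12) with $r=r_0$.

Call a dyadic cube of side $r$ *heavy* if it contains a point $\vartheta$ satisfying (12) with $\mathbb B(\vartheta,4r)\subset\Theta^+$. Heaviness does not depend on $M$. By Cauchy–Schwarz, each heavy cube has an associated ball on which $\int\Upsilon^2\gtrsim r^{D-2}\varepsilon^2/\ell^2$. These balls have bounded overlap, so the number of heavy cubes of side $r$ is
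$$O\big(\omega\ell^2r^{2-D}/\varepsilon^2\big).$$

Both $\theta$ and $\theta^\star$ belong to $\Theta_T(\varepsilon)$. The claim therefore implies $\mathcal E(Q,\varepsilon)$ for a heavy cube $Q$ at one of $O(\ell)$ scales. Lemma C.1(ii) and a union bound give
$$\mathbb P(\varepsilon/2<\Gamma\le\varepsilon)\lesssim\omega\ell^3/\varepsilon.$$
Multiply by $\varepsilon$ and sum over its $O(\ell)$ dyadic values. ∎

*Proof of Theorem 2.3.* Proposition B.1 and Lemmas C.1 and C.2 give
$$\mathbb E_M[\max(\mathrm{Reg}_T,0)]\lesssim\ell^4\big(h^{-1}+Th^{2\beta+p-1}\big).$$
Both terms in parentheses are of order $T^{1/(2\beta+p)}$. ∎

## D Proofs of the lower bounds

Fix an interior point $\bar\theta$ of $\Theta$. We use independent noise variables $\nu$ with density $\cos^2(\pi\nu/2)$ on $[-1,1]$. The square root of this density is Lipschitz on $\mathbb R$, so a shift by $\delta$ has squared Hellinger distance $O(\delta^2)$. Throughout, $\kappa>0$ is a small constant.

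*Proof of Theorem 3.1.*

*The instances.* Fix a visible edge $e=w'-w$ of $\bar\theta$. As in Lemma A.3, there is a ball $O$ with $\rho\gtrsim1$ on it and the following property. For every $\theta$ near $\bar\theta$, only $w$ and $w'$ are optimal on $O$, and the hyperplane $H_\theta=\{x:e^\top\theta\tilde x=0\}$ meets the concentric ball $\frac12O$.

Put $h=T^{-1/(2\beta+p)}$ and $\delta=\kappa h^\beta\le\kappa h$. Let $\psi$ be smooth and $[0,1]$-valued, equal to one on $\mathbb B_{1/4}$, and supported in $\mathbb B_{1/3}$. Let $z_j$ be the points of $h(\mathbb Z^p+U)$ in $\frac34O$, with $U$ uniform on $[0,1]^p$. With independent uniform signs $\sigma_j$, set
$$c^0=s\bar\theta\tilde x+\Big(\delta\sum_j\sigma_j\psi\Big(\frac{x-z_j}h\Big)+\nu\Big)e.$$
Choose the constant $s$ large enough that, for every $M$ in the support, the projection of $s\bar\theta+M$ onto $\mathcal P$ is $s_M\theta_M$, with $s_M\ge1$ and $\theta_M\in\mathcal H$ close to $\bar\theta$. The bumps have disjoint supports, so Assumption 1 holds with a constant $B$.

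*Policies far from $\theta_M$.* Let $\theta\ne0$, and let $\tau$ be the distance between $\theta/|\theta|$ and $\theta_M/|\theta_M|$. The parameter zero can be ignored, since its constant policy is also induced by a nonzero parameter. Lemma A.3 and (4) give
$$V(\theta)-V(\theta_M)\ge c\tau^2-C\delta\tau.$$
Fix a small $c_2>0$, and then take $\kappa$ sufficiently small. If $\tau\ge c_2h$, the excess cost over $\min_\Theta V$ is $\gtrsim h^2$.

*Policies near $\theta_M$.* If $\tau<c_2h$, rescale $\theta$ into $\mathcal H$. It lies well inside $\Theta$, so (5) gives
$$V(\theta)-\min_\Theta V\gtrsim|\partial_vV(\theta)|^2,\qquad v=[e\ \ 0].$$
On $O$ we have $\pi_\theta(x)=w+e\,\mathbf 1\{e^\top\theta\tilde x<0\}$ almost everywhere. Therefore $\partial_vV(\theta)=g_0(\theta)+\sum_j\sigma_jg_j(\theta)$, where $g_0$ does not depend on the signs and
$$g_j(\theta)=-\frac{\delta|e|^4}{|A^\top e|}\int_{H_\theta}\rho(x)\,\psi\Big(\frac{x-z_j}h\Big)\,dS(x).$$
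For $p=1$, $dS$ is counting measure.

Let $J=\{j:\operatorname{dist}(z_j,H_{\theta_M})\le h/8\}$. Then $|J|\lesssim h^{1-p}$ and $\mathbb E_U|J|\gtrsim h^{1-p}$. For small $c_2$ and $j\in J$, the hyperplane $H_\theta$ passes within $h/5$ of $z_j$. Hence $|g_j(\theta)|\gtrsim\delta h^{p-1}$.

*Posterior uncertainty.* Let $\mathcal F_t$ contain $M$, $U$, the learner's randomness, and the observations before round $t$. It determines $\theta_t$ and $J$. The likelihood factors over the bumps, so the signs are independent given $\mathcal F_t$. In both cases above,
$$\mathbb E\big[V(\theta_t)-\min_\Theta V\mid\mathcal F_t\big]\gtrsim\delta^2h^{2p-2}\sum_{j\in J}\operatorname{Var}(\sigma_j\mid\mathcal F_t).\tag{13}$$
In the far case this holds because the right side is $O(\delta^2)=O(h^2)$.

Fix $M$ and $U$. Revealing the other signs can only decrease the expected posterior variance of $\sigma_j$. Given those signs, let $P_\pm$ be the densities of the history when $\sigma_j=\pm1$. A context falls in bump $j$ with probability $O(h^p)$. By Cauchy–Schwarz, the expected posterior variance is at least
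$$\int\frac{2P_+P_-}{P_++P_-}\ge\Big(\int\sqrt{P_+P_-}\Big)^2\ge(1-C\delta^2h^p)^{2T}\gtrsim1,$$
since $\delta^2h^p=\kappa^2/T$.

Taking expectations in (13) and summing over $t$ gives average regret $\gtrsim T\delta^2h^{p-1}\asymp T^{1/(2\beta+p)}$. The pair $(U,\sigma)$ is independent of $M$, so some fixed value of it gives the required base instance. ∎

*Proof of Theorem 3.2.* Put $h=T^{-1/(2\beta+1)}$ and $\delta=\kappa h^\beta$. Let $\theta_\pm=\bar\theta\pm\delta\Delta$, where $\Delta$ is a unit direction parallel to $\mathcal H$. Take a smooth $[0,1]$-valued function $\chi_0$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Define
$$\chi(x)=1-\prod_e\big(1-\chi_0(e^\top\bar\theta\tilde x/h)\big),\qquad f_\pm(x)=\big(\bar\theta\pm\delta\chi(x)\Delta\big)\tilde x,$$
where $e$ ranges over differences of distinct vertices. Let $c$ be $f_\pm(x)$ plus independent noise in each coordinate. Since $\|\chi\|_{C^\beta}\lesssim h^{-\beta}$, Assumption 1 holds.

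Where $\chi=1$, we have $f_\pm(x)=\theta_\pm\tilde x$. Elsewhere $|e^\top\bar\theta\tilde x|>h$ for every $e$. For small $\kappa$, it follows that $e^\top f_\pm(x)$ equals $e^\top\theta_\pm\tilde x$ times a factor in $[\frac12,2]$, throughout $\mathbb B_1$.

Thus $\pi_{\theta_\pm}$ is pointwise optimal under $f_\pm$. Moreover, the excess cost of any decision under $f_\pm$ is at least half its excess cost under $\theta_\pm\tilde x$. Lemma A.3 then gives (3) with a constant $\lambda$.

For any decision $w$, the two excess costs sum to at least
$$\tfrac12\sum_\pm\big(w-\pi_{\theta_\pm}(x)\big)^\top\theta_\pm\tilde x.$$
This expression is minimized by $w=\pi_{\bar\theta}(x)$. For any decision rule, its expectation is therefore at least $\frac12\sum_\pm\mathcal R(\theta_\pm,\bar\theta)\gtrsim\delta^2$.

By Lemma A.1(i), $\mathbb P(\chi(x)\ne0)\lesssim h$. One observation thus has squared Hellinger distance $O(\delta^2h)=O(\kappa^2/T)$ between the two instances. For small $\kappa$, the two laws of the history are within total variation distance $1/2$. The two regrets consequently sum to $\gtrsim T\delta^2\asymp T^{1/(2\beta+1)}$. ∎
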